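# Score-based generative models on the torus have two robustness thresholds: a high-dimensional perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how score-matching error propagates to Wasserstein error in high dimensions, for score-based generative models on a product of $d$ unit circles. Suppose the learned score has Lipschitz constant $\ell$ and score-matching error $\delta$, and let the data distribution be arbitrary. For $\ell<1/2$, the score error moves the output of the reverse SDE by $O(\sqrt\delta)$ in the Wasserstein-2 distance, uniformly in the dimension and the time horizon. This holds although the torus has neither positive curvature nor a confining drift. For $1/2<\ell<1$, the worst Wasserstein-1 error is $\sqrt d\,\delta^{2\ell/(2\ell-1)+o(1)}$ as $d\to\infty$ and then $\delta\to0$. For $\ell>1$ it is of order $\sqrt{d\delta}$. The first threshold belongs to the sampler and can be raised by injecting more noise. The second is the spectral gap of the torus, and no sampler can pass it. The proofs use a nonlinear Wirtinger inequality for optimal transport maps and a Lyapunov functional adapted to the worst escape mechanism.

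## 1 Introduction

Score-based generative models (SGMs) [2] convert an approximate score into approximate samples. On the flat torus, the state space of angular data [3], Mimikos-Stamatopoulos, Zhang and Katsoulakis [1] quantified this conversion with their *Wasserstein uncertainty propagation* (WUP) theorem. Up to an initialization term, their Theorem 3.2 bounds the Wasserstein-1 error by $C(d)(1+\sqrt\ell)\sqrt\delta$. Here $\delta$ is the explicit score-matching (ESM) error and $\ell$ is the Lipschitz constant of the *learned* score.

The dimension and the Lipschitz constant enter that bound separately. We ask how they interact. *For which $\ell$ does score error propagate with a dimension-free constant, and how large is the error when it does not?*

For the standard reverse SDE on a product of unit circles, the answer is as follows.

| Lipschitz constant | Worst error ($d\to\infty$, then $\delta\to0$) | Mechanism |
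|---|---|---|
| $\ell<1/2$ | $O(\sqrt\delta)$ | diffusion damps the error |
| $1/2<\ell<1$ | $\sqrt d\,\delta^{\frac{2\ell}{2\ell-1}+o(1)}$ | rare samples escape to distance $\sqrt d$ |
| $\ell>1$ | of order $\sqrt{d\delta}$ | one score fits two distant distributions |

### Contributions

- We prove a WUP theorem that is uniform in dimension and time, with explicit constants (Theorem 3.1). It assumes no convexity or regularity of the data, and the learned score need not be a gradient.
- We find the exact error exponent between the two thresholds (Theorem 3.2). The upper bound holds for all data distributions, and uniform data attain it.
- We show that the set of distributions consistent with a learned score has dimension-free diameter for $\ell<1$, and can have diameter of order $\sqrt{d\delta}$ for $\ell>1$ (Theorem 3.3).

### Related work

Relative entropy estimates [4, 5] and Pinsker's inequality give the error $O(\sqrt{d\delta})$ on the torus for every score. We show that this is optimal for $\ell>1$, and improve it for every $\ell<1$.

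Direct Wasserstein analyses such as [6, 7, 8] pay the exponential of an integrated Lipschitz constant. On the torus this is a power of $d$, since the horizon is of order $\log d$. For Ornstein–Uhlenbeck noising, weak log-concavity of the data yields contraction [9]. Reflection coupling [10, 11] allows expansive drifts, but for an $\ell$-Lipschitz drift on the torus its contraction rate is exponentially small in $\ell d$. Giapitzakis, Moitra, Risteski and Rohatgi [12] improve on path-space bounds under Poincaré-type conditions on the data. To our knowledge, neither the two thresholds nor the exponent between them has appeared before.

The closest method is that of Bolley, Gentil and Guillin [13], who use the diffusion term to prove Wasserstein convergence to equilibrium in $\mathbb R^d$. The trace formula in Lemma A.1 is theirs. Our reduction to single coordinates parallels their tensorization argument and Helffer's criterion for spin systems [14]. Lemma A.3 contains a localized form of Herbst's argument [15]. Our lower bounds use a Freidlin–Wentzell escape path [16] and mixtures like those in studies of the speciation transition [17].

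## 2 Background and notation

Let $\Omega$ be the product of $d$ circles of radius one. Its Laplacian has spectral gap $1$, and its diameter is less than $4\sqrt d$. Densities are taken with respect to the uniform probability measure $\mathsf u$. We write $\mathbf d_1\le\mathbf d_2$ for the Wasserstein distances.

The heat kernel is $\Gamma_t(x)=\prod_i h_t(x_i)$, where $h_t(x)=1+2\sum_{k\ge1}e^{-k^2t}\cos kx$. For a data distribution $\pi$, let $\eta_t=\Gamma_t\star\pi$. A *learned score* is a smooth map $\mathbf s:[0,T]\times\Omega\to\mathbb R^d$. Define
$$
\ell_{\mathbf s}(t)=\sup_x\|\nabla\mathbf s(t,x)\|_{\rm op},\qquad r_t=\mathbf s(t,\cdot)-\nabla\log\eta_t,
$$
$$
\varepsilon(t)=\|r_t\|_{L^2(\eta_t)},\qquad \mathcal J(\pi,\mathbf s)=\int_0^T\varepsilon(t)^2\,dt .
$$
Thus $\mathcal J$ is the ESM objective. For $\sigma>0$, let $m_g(\tau)$ be the law of the sampler
$$
dX_\tau=(1+\sigma)\,\mathbf s(T-\tau,X_\tau)\,d\tau+\sqrt{2\sigma}\,dW_\tau .\tag{1}
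$$
We take $m_g(0)=\mathsf u$ unless stated otherwise. With the exact score and initial law $\eta_T$, every choice of $\sigma$ returns $\pi$. The standard reverse SDE has $\sigma=1$. Put
$$
\ell_\sigma=\frac{\sigma}{1+\sigma}.
$$

Call a positive density $\mu$ *$\kappa$-flat* if $\mu(x)\ge\kappa\mu(x')$ whenever $x$ and $x'$ differ in one coordinate. Mixtures preserve this property, and multiplying densities multiplies their constants. Since $|h_t-1|\le2e^{-t}/(1-e^{-t})$, every $\eta_t$ is $\kappa(t)$-flat, where
$$
\kappa(t)=\frac{\min h_t}{\max h_t}\ge1-4e^{-t},\qquad\int_0^\infty(1-\kappa(t))\,dt\le1+\log4<\log11 .\tag{2}
$$

**Remark 2.1 (Radius and early stopping).** For circles of radius $R$, replace $\ell$ by $\ell R^2$ and $T$ by $T/R^2$, and multiply distances by $R$. Early stopping at time $\epsilon$ amounts to replacing $\pi$ by $\Gamma_\epsilon\star\pi$.

## 3 A phase diagram for uncertainty propagation in SGMs

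### 3.1 Dimension-free robustness

**Theorem 3.1 (Dimension-free WUP).** *Let $K(t)=\exp\int_0^t\big((1+\sigma)\ell_{\mathbf s}(u)-\sigma\big)du$. For every $d$, $T$, $\pi$, $\mathbf s$ and initial law $m_g(0)$,*
$$
\mathbf d_2(\pi,m_g(T))\le11^\sigma\Big(K(T)\,\mathbf d_2(\eta_T,m_g(0))+(1+\sigma)\int_0^TK(t)\,\varepsilon(t)\,dt\Big).\tag{3}
$$
*In particular, if $\ell_{\mathbf s}\le\ell<\ell_\sigma$ and $\omega=\sigma-(1+\sigma)\ell$, then*
$$
\mathbf d_2(\pi,m_g(T))\le11^\sigma\Big(\underbrace{e^{-\omega T}\mathbf d_2(\eta_T,m_g(0))}_{\text{initialization}}+\underbrace{(1+\sigma)\sqrt{\mathcal J(\pi,\mathbf s)/(2\omega)}}_{\text{score error}}\Big).\tag{4}
$$

Applying (4) with $\sigma=1$, zero score, data $\mathsf u$ and initial law $\pi$ gives
$$
\mathbf d_2(\eta_T,\mathsf u)\le6/\sqrt d\qquad\text{for }T\ge\log(8d).\tag{5}
$$
We use this range of horizons below in order to isolate the score error.

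### 3.2 Robustness up to rare escapes

**Theorem 3.2 (Escape exponent).** *Let $\ell>\ell_\sigma$ and $\gamma=\ell/(\ell-\ell_\sigma)$.*

*(a) Assume $\ell<1$ and $0<\gamma'<\gamma$. There is $\delta_0=\delta_0(\sigma,\ell,\gamma')>0$ such that the following holds for $0<\delta\le\delta_0$ and $t_*,\Lambda\ge0$. Suppose that $T\ge\log(8d)$ and*
$$
\mathcal J(\pi,\mathbf s)\le\delta,\qquad \ell_{\mathbf s}(t)\le\ell\ \text{ for }t\ge t_*,\qquad\int_0^{t_*\wedge T}\ell_{\mathbf s}(t)\,dt\le\Lambda .
$$
*Then, with $C_*=C_*(\sigma,\ell,\gamma',\delta,t_*,\Lambda)$,*
$$
\mathbf d_1(\pi,m_g(T))\le4\,\delta^{\gamma'}\sqrt d+C_* .
$$

*(b) Let $\gamma'>\gamma$. For all sufficiently small $\delta>0$, and then all sufficiently large $d$, there are $T\ge\log(8d)$ and $\mathbf s$ such that*
$$
\ell_{\mathbf s}\le\ell,\qquad\mathcal J(\mathsf u,\mathbf s)\le\delta,\qquad\mathbf d_1(\mathsf u,m_g(T))\ge\delta^{\gamma'}\sqrt d .
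$$

Part (b) shows that the threshold $\ell_\sigma$ in Theorem 3.1 is sharp. In both theorems the thresholds concern only high noise levels. A large Lipschitz constant on a bounded interval $[0,t_*]$ changes only dimension-free constants.

### 3.3 Limits that apply to every sampler

A learned score and an error level determine the *uncertainty set*
$$
\mathcal U(\mathbf s,\delta)=\{\pi:\mathcal J(\pi,\mathbf s)\le\delta\}.
$$
Any sampler that sees only $\mathbf s$ has worst-case error at least half the diameter of this set.

**Theorem 3.3 (Size of the uncertainty set).** *Let $T\ge\log(8d)$ and $0<\delta\le1$.*

*(a) If $\ell_{\mathbf s}\le\ell<1$, then $\mathcal U(\mathbf s,\delta)$ has $\mathbf d_2$-diameter at most $C(\ell)(\sqrt\delta+d^{-1/2})$.*

*(b) If $\ell>1$ and $d\ge d_0(\ell,\delta)$, there is $\mathbf s$ with $\ell_{\mathbf s}\le\ell$ such that $\mathcal U(\mathbf s,\delta)$ has $\mathbf d_1$-diameter at least $c(\ell)\sqrt{d\delta}$, where $c(\ell)>0$.*

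To collect these results, let
$$
\Theta_\sigma(\ell,\delta)=\limsup_{d\to\infty}\ d^{-1/2}\sup\,\mathbf d_1(\pi,m_g(T)).
$$
The supremum runs over all $T\ge\log(8d)$, $\pi$ and $\mathbf s$ with $\ell_{\mathbf s}\le\ell$ and $\mathcal J(\pi,\mathbf s)\le\delta$.

**Corollary 3.4 (Phase diagram).**

- *If $\ell<\ell_\sigma$, then $\Theta_\sigma(\ell,\delta)=0$.*
- *If $\ell_\sigma<\ell<1$, then $\Theta_\sigma(\ell,\delta)=\delta^{\,\ell/(\ell-\ell_\sigma)+o(1)}$ as $\delta\to0$.*
- *If $\ell>1$, then $c(\ell)\sqrt\delta\le\Theta_\sigma(\ell,\delta)\le C(\sigma)\sqrt\delta$ for $\delta\le1$.*

For $\sigma=1$, the exponent therefore jumps from $2$ to $1/2$ at the spectral gap.

## 4 Proof sketches: periodicity takes the place of curvature

### 4.1 Wirtinger's inequality provides the damping

Brownian motions on $\Omega$ driven by the same noise never approach each other, so the damping in (4) needs another source. The displacement of an optimal transport map is the gradient of a periodic function. Its $i$-th component therefore has mean zero on every circle in the $i$-th direction. By (2), $\eta_t$ is nearly constant on these circles after a time independent of $d$. Wirtinger's inequality on each circle then makes the noise dissipate $\mathbf d_2$ at rate almost $\sigma$. The drift expands distances at rate at most $(1+\sigma)\ell$.

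### 4.2 A potential barrier determines the exponent

Under the heat flow, $y=\sqrt{2/d}\sum_i\cos x_i$ behaves like a standard Ornstein–Uhlenbeck process. Add to it the drift $L(y-a)_+$, where $L=\ell/\ell_\sigma>1$. This costs an ESM error of about $e^{-a^2/2}$. It also lets $y$ escape to order $\sqrt d$, over a barrier of height $\frac{L}{L-1}\cdot\frac{a^2}{2}$. The ratio of the two exponents is $\gamma$.

For the upper bound we control a convex functional of $m_g/\eta$ modeled on this example. It requires a log-Sobolev constant close to that of $\mathsf u$. We apply the log-Sobolev inequality to the product measures of which $\eta_t$ is a mixture, and use $\ell<1$ to show that almost all of them behave alike.

## 5 Proofs of main results

In generation time $\tau=T-t$, the densities $m=m_g(T-t)$ and $\eta_t$ solve continuity equations with velocities
$$
(1+\sigma)\mathbf s-\sigma\nabla\log m\qquad\text{and}\qquad\nabla\log\eta_t .\tag{6}
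$$
Both densities are smooth and positive for $0<t<T$. Put $f=m/\eta_t$. The difference of the velocities is $(1+\sigma)r_t-\sigma\nabla\log f$. For $\Phi$ with locally Lipschitz derivative, integration by parts gives
$$
-\frac d{dt}\int\Phi(f)\,\eta_t=\int\Phi''(f)\Big((1+\sigma)f\,r_t\cdot\nabla f-\sigma|\nabla f|^2\Big)\eta_t .\tag{7}
$$

### Theorem 3.1

*Proof.* Let $D(t)=\mathbf d_2(\eta_t,m)$, and let $S(x)=x+v(x)$ be the optimal map from $\eta_t$ to $m$. By [18, Theorem 23.9], $D^2$ is locally absolutely continuous. Its derivative is obtained almost everywhere by pairing the displacement with the difference of the velocities (6):
$$
\begin{aligned}
-\tfrac12(D^2)'={}&(1+\sigma)\int v\cdot(\mathbf s\circ S-\mathbf s+r_t)\,\eta_t\\
&-\sigma\int v\cdot\big((\nabla\log m)\circ S-\nabla\log\eta_t\big)\eta_t .
\end{aligned}
$$
By Lemma A.1, the last integral is at least $\kappa(t)D^2$. Hence
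$$
-\tfrac12(D^2)'\le\big((1+\sigma)\ell_{\mathbf s}(t)-\sigma\kappa(t)\big)D^2+(1+\sigma)\varepsilon(t)D .
$$
Since $D$ is continuous on $[0,T]$, Grönwall's inequality and (2) give (3). Cauchy–Schwarz in time gives (4). ∎

### Theorem 3.2(a)

*Proof.* Put $L_0=\ell/\ell_\sigma$, so that $\gamma=L_0/(L_0-1)$. Fix $\theta>1$ so close to $1$ that $L=\theta^4L_0$ satisfies $L/(L-1)\ge\theta\gamma'$. Set
$$
n=\theta^{-1}\log(1/\delta).
$$
Constants $C$ depend only on $\sigma,\ell,\theta$. Constants $C_n$ may also depend on $n$.

Let $\bar t=\max\{t_*,\log(8/(1-\ell))\}$. We will choose $t_0>\bar t+1$, with $t_0-\bar t$ depending only on $\sigma,\ell,\theta,n$. If $T\le t_0$, then $d\le e^{t_0}$ and the diameter of $\Omega$ gives the claim. Assume therefore that $T>t_0$.

**Step 1: $\eta_t$ is a mixture of similar product measures.** Since $\delta\le1$, there is $t_1\in[\bar t,\bar t+1]$ with $\varepsilon(t_1)\le1$. The density $\mu=\eta_{t_1}$ is $\frac{1+\ell}2$-flat. By Lemma A.2(b),
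$$
\operatorname{Var}_\mu F\le C\|\nabla F\|_\infty^2.\tag{8}
$$
For $t\ge t_0$ write
$$
\zeta=e^{-(t-t_1)},\qquad P_z=\Gamma_{t-t_1}(\cdot-z),\qquad Q=\nabla\log\Gamma_{t-t_1}.
$$
Then $\eta_t=\int P_z\,\mu(dz)$. By increasing $t_0$, we can make $\zeta$ as small as needed. The Fourier series of $h$ shows that $|Q_i|\le C\zeta$ for each $i$, and that $Q$ is $C\zeta$-Lipschitz.

The uniform measure on the unit circle satisfies $\operatorname{Ent}(g^2)\le2\int|g'|^2$. The Holley–Stroock perturbation lemma and tensorization [15, Chapter 5] therefore give, for small $\zeta$,
$$
\operatorname{Ent}_{P_z}(g^2)\le2\theta\int|\nabla g|^2dP_z,\qquad\text{hence}\qquad\operatorname{Var}_{P_z}g\le\theta\int|\nabla g|^2dP_z .\tag{9}
$$

For bounded measurable $F$, put $\bar F(z)=\int F\,dP_z$. The derivative of $\bar F$ in a unit direction $u$ is $-\operatorname{Cov}_{P_z}(F,\,u\cdot Q(\cdot-z))$. The coordinates of $Q(\cdot-z)$ are independent under $P_z$, so $u\cdot Q(\cdot-z)$ has variance at most $C\zeta^2$. With (8), this gives
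$$
\operatorname{Var}_\mu\bar F\le C\zeta^2\sup_z\operatorname{Var}_{P_z}F .\tag{10}
$$

**Step 2: the size of the score error is almost Lipschitz.** Let $\nu_x(z)=\Gamma_{t-t_1}(x-z)\mu(z)/\eta_t(x)$ and $a(x)=\|r_{t_1}\|_{L^2(\nu_x)}$. Then $\int a^2\eta_t=\varepsilon(t_1)^2\le1$.

The density $\nu_x$ is $\frac{1+\ell}2(1-4\zeta)$-flat. Apply Lemma A.2(a) to $\nu_x$, $\nu_{x'}$ and the $(\ell+C\zeta)$-Lipschitz field $z\mapsto\mathbf s(t_1,z)-Q(x-z)$. For small $\zeta$,
$$
\mathbf d_2(\nu_x,\nu_{x'})\le C\big(a(x)+a(x')+|x-x'|\big).
$$
Since $\nabla\log\eta_t(x)=\int Q(x-z)\,\nu_x(dz)$, it follows that
$$
|r_t(x)-r_t(x')|\le(\ell+C\zeta)|x-x'|+C\zeta\big(a(x)+a(x')\big).
$$
With this same constant, define
$$
\tilde\rho(x)=\inf_{x'}\big\{|r_t(x')|+C\zeta a(x')+(\ell+C\zeta)|x-x'|\big\}.
$$
This function is nonnegative and $(\ell+C\zeta)$-Lipschitz, and $\big||r_t|-\tilde\rho\big|\le C\zeta a$. For small $\zeta$, the function $\rho=\sqrt\theta\,\tilde\rho/\ell_\sigma$ is therefore $\theta L_0$-Lipschitz and satisfies
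$$
|r_t|^2/\ell_\sigma^2\le\rho^2+C\zeta^2a^2,\qquad\int\rho^2\eta_t\le C\big(\varepsilon(t)^2+\zeta^2\big).\tag{11}
$$

**Step 3: the Lyapunov functional.** Define
$$
\psi(w)=\big(\sqrt n+\sqrt{w/L}\big)^2,\qquad w_*=\frac{Ln}{(L-1)^2},\qquad G(w)=e^{\psi(w\vee1)/2}-e^{\psi(1)/2}.\tag{12}
$$
Direct computation gives $\psi(w_*)-w_*=nL/(L-1)\ge\gamma'\log(1/\delta)$. Let $M=e^{w_*}$ and $\mathsf g(f)=G((\log f)\wedge w_*)$. Define a convex function $\Phi$ by
$$
\Phi(0)=\Phi'(0)=0,\qquad\Phi''=(\mathsf g')^2 .
$$
It vanishes on $[0,e]$. We claim that, for large $n$,
$$
\mathsf g^2\le4\Phi,\qquad\Phi(f)\ge\tfrac18\,\delta^{-\gamma'}f\quad\text{for }f\ge M.\tag{13}
$$

On $(e,M)$, the function $E(f)=e^{\psi(\log f)/2}$ is log-concave, so $EE''\le(E')^2$. There $\mathsf g=E-E(e)\in[0,E]$. Hence $\mathsf g\mathsf g''\le(\mathsf g')^2$, which gives $(\mathsf g^2)''\le4\Phi''$. The derivative of $\mathsf g^2$ is continuous at $e$ and jumps downward at $M$. Integrating twice proves the first inequality. For $f\ge M$, convexity gives
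$$
\frac{\Phi(f)}f\ge\frac{\Phi(M)}M\ge\frac{G(w_*)^2}{4M}\ge\frac18e^{\psi(w_*)-w_*},
$$
which proves the second.

Now let $f=m_g(T-t)/\eta_t$, and set
$$
w=\log f,\qquad g=G(w\wedge w_*),\qquad k=G'(w)\mathbf 1_{\{1<w<w_*\}},\qquad\mathcal E(t)=\int\Phi(f)\,\eta_t .
$$
By (7), Young's inequality and (11),
$$
-\mathcal E'=\sigma\int\Big(\frac{k}{\ell_\sigma}\,r_t\cdot\nabla g-|\nabla g|^2\Big)\eta_t\le\frac\sigma2\int\big(k^2\rho^2-|\nabla g|^2\big)\eta_t+C_n\zeta^2.\tag{14}
$$

**Step 4: the functional stays small.** We have $\eta_T\ge\kappa(T)^d\ge1-4de^{-T}\ge1/2$. Thus $f\le2$ at $t=T$, and $\mathcal E(T)=0$.

Consider a time $t\in[t_0,T]$ with $\mathcal E(t)\le1/16$. Then $\int g^2\eta_t\le1/4$ by (13), and $\eta_t(w>1)\le1/e$ by Markov's inequality. Let $\mathcal B$ be the set of $z$ for which $\int g^2dP_z>1/2$ or $P_z(w>1)>1/2$. Since $g\le C_n$, (10) and Chebyshev's inequality give $\mu(\mathcal B)\le C_n\zeta^2$.

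For $z\notin\mathcal B$, Lemma A.3 gives
$$
\int\big(k^2\rho^2-|\nabla g|^2\big)dP_z\le e^{n+C\sqrt n}\int\rho^2dP_z .
$$
For $z\in\mathcal B$, the left side is at most $C_n(1+\bar\rho(z)^2)$, by (9) and $k\le C_n$. Moreover, by (9) and (10),
$$
\int_{\mathcal B}\bar\rho^2d\mu\le2\mu(\mathcal B)\int\rho^2\eta_t+2\operatorname{Var}_\mu\bar\rho\le C_n\zeta^2\Big(1+\int\rho^2\eta_t\Big).
$$
Integrating over $z$ and using (11) and (14), we obtain
$$
-\mathcal E'(t)\le e^{n+C\sqrt n}\varepsilon(t)^2+C_n\zeta^2\big(1+\varepsilon(t)^2\big).
$$
The integral of the right side over $[t_0,T]$ is at most
$$
e^{-(\theta-1)n+C\sqrt n}+C_ne^{-2(t_0-\bar t)}.
$$
Choose $\delta_0$ so that the first term is at most $1/64$. Then choose $t_0$ so that the second is too. By continuity, $\mathcal E\le1/32$ on all of $[t_0,T]$.

**Step 5: the last $t_0$ units of generation time.** At $t=t_0$, (13) shows that $p=m(f\ge M)\le\delta^{\gamma'}$. The probability density
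$$
\tilde m=m\mathbf 1_{\{f<M\}}+p\,\eta_{t_0}
$$
is within total variation $p$ of $m$. The outputs of (1) started at generation time $T-t_0$ from $m$ and from $\tilde m$ are therefore within $4p\sqrt d$ in $\mathbf d_1$.

By (9), (10) and the law of total variance, $1$-Lipschitz functions have variance at most $C$ under $\eta_{t_0}$. Since $\tilde m\le(M+1)\eta_{t_0}$, we get $\mathbf d_1(\tilde m,\eta_{t_0})\le C(M+1)$. Under synchronous coupling, the remaining evolution multiplies this distance by at most $e^{(1+\sigma)(\Lambda+\ell t_0)}$.

Finally, (3) with horizon $t_0$ and initial law $\eta_{t_0}$ bounds the distance from that output to $\pi$ by a constant depending only on $\sigma,\ell,\Lambda,t_0$. The triangle inequality completes the proof. ∎

### Theorem 3.2(b)

We use the functions
$$
y(x)=\sqrt{2/d}\,\sum_i\cos x_i,\qquad q(x)=|\nabla y|^2=1-\frac1d\sum_i\cos2x_i\in[0,2].
$$
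They satisfy
$$
\Delta y=-y,\qquad\|\nabla^2y\|_{\rm op}\le\sqrt{2/d},\qquad\Delta q=-4(q-1),\qquad|\nabla q|\le2/\sqrt d .\tag{15}
$$

*Proof.* Fix $1<L<\ell/\ell_\sigma$ with $\gamma_L:=L/(L-1)<\gamma'$. Fix $\alpha>0$ with
$$
L(1+\sqrt2\alpha)\le\ell/\ell_\sigma,\qquad L_1:=L(1-L\alpha)>1.
$$
Put $c=(L_1-1)/4$ and $N=L_1/c$, and fix $\beta>0$ with $\gamma_L+6N\beta<\gamma'$. Constants may depend on these parameters and on $\sigma$. Let $T=\max\{1,1/(c\sigma)\}\log(8d)$.

In this proof we multiply generation time by $\sigma$. The sampler becomes $dX=b\,d\tau+\sqrt2\,dW$ on $[0,\sigma T]$, where $b(\tau,x)=\mathbf s(T-\tau/\sigma,x)/\ell_\sigma$.

**Step 1: the score.** For large $a$, define $\mathbf s$ through
$$
b=L\,F\,V,\qquad F=\min\{(y-a-\tau)_+,\ \alpha\sqrt d\},\qquad V=\frac{\nabla y}{\max\{1,q\}} .
$$
We have $|V|\le1$ and $|V||\nabla y|\le1$. The map $p\mapsto p/\max\{1,|p|^2\}$ is $1$-Lipschitz, so $V$ is $\sqrt{2/d}$-Lipschitz. Thus $b$ is $L(1+\sqrt2\alpha)$-Lipschitz in $x$, and $\ell_{\mathbf s}\le\ell$.

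Comparing power series gives $\int e^{\lambda\cos x_1}d\mathsf u\le e^{\lambda^2/4}$, so $\mathsf u(y>u)\le e^{-u^2/2}$ for $u>0$. Consequently
$$
\mathcal J(\mathsf u,\mathbf s)\le C\int_0^\infty\!\!\int(y-a-\tau)_+^2\,d\mathsf u\,d\tau\le C_0e^{-a^2/2}.
$$
Choose $a$ so that $C_0e^{-a^2/2}=\delta/2$. We keep $a$ fixed and let $d\to\infty$.

**Step 2: reduction to one dimension.** Evaluate $y,q,F$ along $X$. By Itô's formula and (15), there is a Brownian motion $B$, independent of $X_0$, such that
$$
dy=\big(-y+LF\min\{q,1\}\big)d\tau+\sqrt{2q}\,dB .\tag{16}
$$
Likewise, $q$ has drift $-4(q-1)+b\cdot\nabla q$, and its martingale part has quadratic variation at most $8\sigma T/d\to0$. Also $q_0\to1$ in probability. Variation of constants gives, uniformly in $\tau\le\sigma T$,
$$
|q_\tau-1|\le\frac1{2\sqrt d}\sup_{u\le\tau}|b(u,X_u)|+o_{\mathbb P}(1).\tag{17}
$$
Since $|b|\le L\alpha\sqrt d$, we have $q\ge1-L\alpha$ throughout $[0,\sigma T]$ with probability $1-o(1)$.

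We also have $|b|\le LF\le L|y|$. On any fixed interval $[0,\tau_1]$, (16) shows that $\sup|y|$ is bounded in probability. Then (17) gives $\sup|q-1|\to0$ in probability on that interval. By Grönwall's inequality, $\sup_{[0,\tau_1]}|y-Y|\to0$ in probability, where
$$
dY=\big(-Y+L(Y-a-\tau)_+\big)d\tau+\sqrt2\,dB,\qquad Y_0=y_0 .
$$

**Step 3: crossing the barrier.** Let $U(\xi)=\xi^2/2-L(\xi-1)_+^2/2$. On $[0,\infty)$ it increases up to $\xi=\gamma_L$ and then decreases, with $U(\gamma_L)=\gamma_L/2$.

Solve $\dot\xi=|U'(\xi)|+\beta$ from $\xi(0)=0$, and let $\tau_1$ be the time at which $\xi=3N$. This time depends on neither $a$ nor $d$. The path satisfies $\dot\xi=-U'(\xi)+v$ with $v=2(U'(\xi))_++\beta$, and
$$
\frac14\int_0^{\tau_1}v^2d\tau=\int_0^{3N}\frac{(2(U')_++\beta)^2}{4(|U'|+\beta)}\,d\xi\le\int_0^{3N}\big((U')_++\beta\big)d\xi\le\frac{\gamma_L}2+3N\beta .
$$
By the Cameron–Martin formula, symmetry and Jensen's inequality,
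$$
\mathbb P\Big(\sup_{\tau\le\tau_1}\Big|\sqrt2B_\tau-a\!\int_0^\tau\! v\Big|\le\sqrt a\Big)\ge e^{-\frac{a^2}4\int_0^{\tau_1}v^2}\,\mathbb P\Big(\sup_{\tau\le\tau_1}|\sqrt2B_\tau|\le\sqrt a\Big).
$$
The independent event $|Y_0|\le\sqrt a$ has probability at least $1-1/a$. When it occurs together with the event on the left, Grönwall's inequality gives $|Y_{\tau_1}/a-3N|\le C/\sqrt a$. For large $a$, therefore,
$$
\liminf_{d\to\infty}\mathbb P(y_{\tau_1}\ge2Na)\ge\tfrac12e^{-(\gamma_L+6N\beta)a^2/2}.\tag{18}
$$

**Step 4: growth to order $\sqrt d$.** On $[\tau_1,\sigma T]$, let
$$
z(\tau)=\min\{Nae^{c(\tau-\tau_1)},\ \alpha\sqrt d/2\}.
$$
For large $a$ and then large $d$, we have $N(a+\tau)\le2z(\tau)$ on this interval, and $z(\sigma T)=\alpha\sqrt d/2$. Whenever $z\le y\le2z$ and $q\ge1-L\alpha$, the drift in (16) is at least
$$
-y+L_1(y-a-\tau)\ge4cy-2cz\ge2cy .
$$
Since $\dot z\le cz$, the ratio $y/z$ then has nonnegative drift. To fall from $2$ to $1$, it needs a fall of at least $1$ in its martingale part. That martingale has quadratic variation at most
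$$
4\int_{\tau_1}^{\sigma T}z^{-2}d\tau\le Ca^{-2}+o(1).
$$
By Doob's inequality, conditionally on the past at time $\tau_1$, it stays in $(-\frac12,\frac12)$ with probability at least $\frac12$. Together with (18) and the choice of $a$, this yields
$$
\liminf_{d\to\infty}\mathbb P\big(y_{\sigma T}\ge\alpha\sqrt d/2\big)\ge C^{-1}\delta^{\gamma_L+6N\beta}.
$$
The function $|y|$ is $\sqrt2$-Lipschitz and has mean at most $1$ under $\mathsf u$. Since $\gamma_L+6N\beta<\gamma'$, we obtain $\mathbf d_1(\mathsf u,m_g(T))\ge2\delta^{\gamma'}\sqrt d$ for small $\delta$ and large $d$.

Finally, for each such $d$, mollify $\mathbf s$ in space and time. This preserves the Lipschitz bound and changes $\mathcal J$ and $m_g(T)$ arbitrarily little. ∎

### Theorem 3.3

*Proof.* (a) Choose $\sigma=\sigma(\ell)$ with $\ell<\ell_\sigma$. By (4) and (5), every member of $\mathcal U(\mathbf s,\delta)$ is within $C(\ell)(\sqrt\delta+d^{-1/2})$ of the same measure $m_g(T)$.

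(b) Let $p_a(x)=\prod_i(1+a\cos x_i)$, so that $\Gamma_t\star p_a=p_{ae^{-t}}$. For small $\alpha>0$, define
$$
\pi^0=\int_{-\alpha}^\alpha p_a\,\frac{da}{2\alpha},\qquad\pi^\pm=\int_{-\alpha}^\alpha p_a\Big(1\pm\sqrt\delta\,\frac a\alpha\Big)\frac{da}{2\alpha}.
$$
Write $\eta^0_t$ and $\eta^\pm_t$ for their heat flows. Since $\int y\,p_a=a\sqrt{d/2}$ and $y$ is $\sqrt2$-Lipschitz,
$$
\mathbf d_1(\pi^+,\pi^-)\ge\tfrac\alpha3\sqrt{d\delta}.
$$
It remains to construct one score that fits both distributions.

Let $S_a=\nabla\log p_a$. For fixed $x$ and $t$, give $a$ the density proportional to $p_a(x)$ on $|a|\le\alpha e^{-t}$. Then
$$
\nabla\log\eta^0_t=\mathbb E\,S_a,\qquad\nabla^2\log\eta_t^0=\mathbb E\,\nabla S_a+\operatorname{Cov}(S_a).
$$
Direct differentiation gives $|S_a|\le2|a|\sqrt d$ and $\|\nabla S_a\|_{\rm op}\le C\alpha$, as well as
$$
|\partial_aS_a|^2\le\frac{d\,q}{2(1-\alpha)^4},\qquad-\partial_a^2\log p_a\ge\frac{d\,(2-q)}{2(1+\alpha)^2}.
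$$
A density $e^{-V}$ on an interval with $V''\ge\lambda>0$ satisfies $\operatorname{Var}F\le\lambda^{-1}\sup|F'|^2$, by the Brascamp–Lieb inequality [15, Chapter 4]. Hence, wherever $|q-1|\le2\sqrt\alpha$,
$$
\|\nabla^2\log\eta^0_t\|_{\rm op}\le C\alpha+\frac{(1+\alpha)^2}{(1-\alpha)^4}\,\frac q{2-q}\le1+C\sqrt\alpha .
$$
Take a smooth $\chi$ with values in $[0,1]$ and $|\chi'|\le2/\sqrt\alpha$, equal to $1$ for $|q-1|\le\sqrt\alpha$ and to $0$ for $|q-1|\ge2\sqrt\alpha$. Set $\mathbf s=\chi(q)\nabla\log\eta^0_t$. By (15), the cutoff adds at most $8\sqrt\alpha$ to the Lipschitz constant. Thus $\ell_{\mathbf s}\le\ell$ for a small $\alpha=\alpha(\ell)$.

Under each $p_a$, the variables $\cos2x_i$ are independent and centered. Hoeffding's inequality gives
$$
\int_0^T\|\mathbf s-\nabla\log\eta_t^0\|^2_{L^2(\eta^\pm_t)}dt\le4\alpha^2d\,e^{-\alpha d/2}.
$$
Dissipation of relative entropy along the heat flow, followed by data processing, gives
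$$
\int_0^T\Big\|\nabla\log\frac{\eta_t^\pm}{\eta_t^0}\Big\|^2_{L^2(\eta^\pm_t)}dt\le\mathrm{KL}(\pi^\pm\|\pi^0)\le\int_{-\alpha}^\alpha\frac{\delta a^2}{\alpha^2}\,\frac{da}{2\alpha}=\frac\delta3 .
$$
Therefore $\mathcal J(\pi^\pm,\mathbf s)\le\delta$ for large $d$. ∎

### Corollary 3.4

*Proof.* The first case follows from (4) and (5), and the second from Theorem 3.2. In the third case, Theorem 3.3(b) gives the lower bound.

The remaining upper bound is the known entropy estimate [4, 5]. Taking $\Phi=-\log$ in (7) and using lower semicontinuity at $t=0$ gives
$$
\mathrm{KL}(\pi\|m_g(T))\le\mathrm{KL}(\eta_T\|\mathsf u)+\frac{(1+\sigma)^2}{4\sigma}\,\delta .
$$
By convexity, $\mathrm{KL}(\eta_T\|\mathsf u)\le d\int(h_T-1)^2\le C/d$. Pinsker's inequality and the diameter bound finish the proof. ∎

## 6 Discussion: what stochasticity can and cannot repair

### 6.1 The amount of noise that robustness requires

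The authors of [1] identify stochasticity as the source of robustness in SGMs. Our results say how much of it is needed in high dimensions. For a score with Lipschitz constant $\ell<1$, every noise level $\sigma>\ell/(1-\ell)$ gives a dimension-free guarantee, and every $0<\sigma<\ell/(1-\ell)$ fails to give one. For $\ell>1$, the obstruction lies in the ESM objective itself.

The condition $\ell<1$ also restricts the data. By (8), if such a score has small loss, then Lipschitz observables of the noised data have bounded variance. Data with clusters of comparable mass at distance of order $\sqrt d$ therefore lie outside the first two regimes.

### 6.2 Remaining questions

We have not determined $\Theta_\sigma$ at the two critical values. At $\ell=\ell_\sigma$, (3) bounds the score contribution by $C(\sigma)\sqrt{T\delta}$, and monotonicity in $\ell$ shows that $\Theta_\sigma$ decays faster than every power of $\delta$. At $\ell=1$, our bounds place it between $\delta^{1+\sigma+o(1)}$ and $C\sqrt\delta$. All results concern the population ESM error and the continuous-time sampler.

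## A Technical results

### A.1 Transport estimates on the torus

We use the following result of [19]. The optimal map between smooth positive densities $\mu,\nu$ on $\Omega$ is a smooth diffeomorphism $S(x)=x+v(x)$, where $v$ is the gradient of a periodic function. The matrix $A=I+\nabla v$ is symmetric positive definite, and $\mathbf d_2(\mu,\nu)^2=\int|v|^2\mu$.

**Lemma A.1.** *If $\mu$ is $\kappa$-flat, then*
$$
\int v\cdot\big((\nabla\log\nu)\circ S-\nabla\log\mu\big)\mu\ \ge\ \kappa\,\mathbf d_2(\mu,\nu)^2 .
$$

*Proof.* Integration by parts gives $-\int v\cdot\nabla\mu=\int(\operatorname{tr}A-d)\mu$, and
$$
\int v\cdot\big((\nabla\log\nu)\circ S\big)\mu=-\int\operatorname{div}(v\circ S^{-1})\,\nu=\int(\operatorname{tr}A^{-1}-d)\mu .
$$
Since $(A^{-1})_{ii}\ge1/A_{ii}$, the sum of these two terms is
$$
\int(\operatorname{tr}A+\operatorname{tr}A^{-1}-2d)\,\mu\ \ge\ \sum_i\int\frac{(\partial_iv_i)^2}{1+\partial_iv_i}\,\mu .
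$$

Freeze all coordinates except $x_i$, and write $\phi$ for $v_i$ on the resulting circle. It has mean zero because it is a derivative, and $1+\phi'>0$. Change variables to $u=x_i+\phi(x_i)$, and put $\tilde\phi(u)=\phi(x_i)$. Then
$$
\oint\tilde\phi\,du=\oint\phi(1+\phi')\,dx_i=0,\qquad\oint\tilde\phi^2du=\oint\phi^2dx_i,\qquad\oint(\tilde\phi')^2du=\oint\frac{(\phi')^2}{1+\phi'}\,dx_i .
$$
Wirtinger's inequality for $\tilde\phi$ therefore reads
$$
\oint\frac{(\phi')^2}{1+\phi'}\,dx_i\ge\oint\phi^2dx_i .
$$
Inserting the weight $\mu$ on both sides loses at most the factor $\kappa$. Integrate over the other coordinates and sum over $i$. ∎

**Lemma A.2.** *Let $\mu$ be a smooth $\kappa$-flat density, and let $b$ be an $\ell$-Lipschitz vector field with $\ell<\kappa$.*

*(a) For every smooth positive density $\nu$,*
$$
(\kappa-\ell)\,\mathbf d_2(\mu,\nu)\le\|\nabla\log\mu-b\|_{L^2(\mu)}+\|\nabla\log\nu-b\|_{L^2(\nu)} .
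$$

*(b) If $\|\nabla\log\mu-b\|_{L^2(\mu)}\le1$, then $\operatorname{Var}_\mu F\le C(\kappa-\ell)^{-2}\|\nabla F\|_\infty^2$ for all Lipschitz $F$, with $C$ universal.*

*Proof.* For (a), add and subtract $b\circ S-b$ in Lemma A.1. Use $v\cdot(b\circ S-b)\le\ell|v|^2$ and Cauchy–Schwarz.

For (b), we may assume that $F$ is smooth and $1$-Lipschitz with median zero. Take a smooth $\chi:\mathbb R\to[\frac12,1]$ with $|\chi'|\le1$, equal to $1$ on $(-\infty,0]$ and to $\frac12$ on $[1,\infty)$. Let $\nu\propto\chi(F)^2\mu$. The normalizing constant is at least $\frac12$, so $\|\nabla\log\nu-b\|_{L^2(\nu)}\le3\sqrt2$. Part (a) gives $\mathbf d_2(\mu,\nu)\le6/(\kappa-\ell)$. Hence
$$
\|(F-1)_+\|_{L^2(\mu)}\le\mathbf d_2(\mu,\nu)+\|(F-1)_+\|_{L^2(\nu)}\le\frac6{\kappa-\ell}+\frac1{\sqrt2}\|(F-1)_+\|_{L^2(\mu)} .
$$
Absorb the last term and repeat the argument for $-F$. ∎

### A.2 A log-Sobolev estimate for the Lyapunov functional

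**Lemma A.3.** *Let $L_0,\theta>1$ and $L=\theta^4L_0$, and define $\psi,w_*,G$ by (12). Let $P$ be a probability measure on $\Omega$ with a smooth positive density, such that $\operatorname{Ent}_P(\phi^2)\le2\theta\int|\nabla\phi|^2dP$ for all Lipschitz $\phi$. Let $\rho\ge0$ be $\theta L_0$-Lipschitz. For a smooth function $w$, put*
$$
g=G(w\wedge w_*),\qquad k=G'(w)\mathbf 1_{\{1<w<w_*\}}.
$$
*Assume that $P(w>1)\le\frac12$ and $\int g^2dP\le\frac12$. Then, for $n\ge n_0(L_0,\theta)$ and with $C=C(L_0,\theta)$,*
$$
\int k^2\rho^2dP\le\int|\nabla g|^2dP+e^{n+C\sqrt n}\int\rho^2dP .
$$

*Proof.* All integrals are with respect to $P$. We first note that if $P(\phi\ne0)\le\frac12$ and $\int\phi^2\le\frac12$, then
$$
\int\phi^2\log_+\phi^2\le2\theta\int|\nabla\phi|^2 .\tag{19}
$$
Indeed, $\operatorname{Ent}_P(\phi^2)\ge\int\phi^2u$ whenever $\int e^u\le1$. Take $u=\log_+\phi^2$ on $\{\phi\ne0\}$ and $u=-\infty$ elsewhere.

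Put $H=\psi e^\psi$. We have $\psi'(u)^2=\psi(u)/(Lu)$, and $\psi(2)-\psi(1)\to\infty$ as $n\to\infty$. For large $n$, it follows that
$$
G'(u)^2=\frac{H(u)}{4Lu}\quad(u>1),\qquad H(u)\le\theta\,G(u)^2\log_+G(u)^2\quad(u\ge2).\tag{20}
$$
On $[1,\infty)$ we also have $G^2\le H$. Moreover $H(u)/u$ is increasing there, because $\psi'(u)\ge\sqrt{n/(Lu)}\ge1/u$.

Define
$$
v=\frac{\theta^2\rho^2}{2L},\qquad B=H(2)\int v .
$$
Then $|\nabla v|^2\le2L_0v$ and
$$
k^2\rho^2=\frac{H(w)\,v}{2\theta^2w}\,\mathbf 1_{\{1<w<w_*\}} .\tag{21}
$$
Since $H(2)\le e^{n+C\sqrt n}$, it suffices to prove that $\int k^2\rho^2\le\int|\nabla g|^2+Cn^2B$. The region $1<w<2$ contributes at most $B$. For the remaining region, set $B_0=(\theta^2-1)/(4\theta^2)$ and distinguish two cases.

**Case 1: $B\le B_0$.** For $c\ge2$, let
$$
Z(c)=\int_{\{v\ge2\}}H(v\wedge c),\qquad\phi=G(v\wedge c).
$$
By Markov's inequality, $H(2)P(v>1)\le B$. Thus $P(\phi\ne0)\le B$ and $\int\phi^2\le Z(c)+B$. By (20),
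$$
2\theta|\nabla\phi|^2\le\theta^{-3}H(v)\mathbf 1_{\{1<v<c\}}.
$$
As long as $Z(c)+B\le\frac12$, (19) and (20) therefore give
$$
\theta^{-1}Z(c)\le\theta^{-3}\big(Z(c)+B\big).
$$
This implies $Z(c)\le B/(\theta^2-1)$, and hence $Z(c)+B\le\frac14$. The function $Z$ is continuous and $Z(2)+B\le2B\le\frac12$, so the bound holds for every $c$. Consequently
$$
\int_{\{v\ge2\}}H(v)\le CB .
$$

On $\{2\le w<v\}$, monotonicity of $H(u)/u$ bounds (21) by $H(v)$. This region contributes at most $CB$. On $\{2\le w<w_*,\ v\le w\}$, (20) bounds (21) by $(2\theta)^{-1}g^2\log_+g^2$. By (19), this region contributes at most $\int|\nabla g|^2$.

**Case 2: $B>B_0$.** Since $\log_+g^2\le\psi(w_*)\le Cn$, (20) gives $k^2\le Cn\,g^2$ on $\{w\ge2\}$. Let $\bar\rho=\int\rho$. The log-Sobolev inequality implies Gaussian concentration [15, Chapter 5], so $\int e^{c(\rho-\bar\rho)^2}\le2$ for some $c=c(L_0,\theta)>0$. Young's inequality $ab\le a\log_+a+e^b$ then yields
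$$
c\int g^2(\rho-\bar\rho)^2\le\int g^2\log_+g^2+2\le Cn .
$$
Therefore
$$
\int_{\{w\ge2\}}k^2\rho^2\le Cn(\bar\rho^2+n)\le Cn^2B,
$$
where the last step uses $\bar\rho^2\le CB$ and $B>B_0$. ∎
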